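# Minimax rates for effect functions in sparse 2×2 tables and a characterization of the Mantel–Haenszel scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log odds-ratio function can be estimated from $n$ small 2×2 tables at the usual nonparametric rate, whatever the baseline risks. We study the same problem on the scale of an arbitrary analytic link. The baseline risks are unrestricted in a compact interval, and the effect is a bounded $\beta$-Hölder function of $d$ covariates. With tables of a fixed, sufficiently large size, uniformly consistent estimation is possible exactly when the inverse link has an algebraic addition theorem. The pointwise minimax rate is then $n^{-\beta/(2k\beta+d)}$, where $k$ is the number of branches of the derivative of the link, provided that the range of effects contains no nonzero exceptional value. This proviso holds for every sufficiently small range around zero. Without the proviso, we prove that the usual rate is attainable exactly when the link is a rational function, or a multiple of the logarithm or arctangent of one, up to a constant. Each such link has an estimating function of Mantel–Haenszel form. When $k\ge2$, as for the arcsine, probit and complementary log–log links, row totals of order $\log n$ are necessary and sufficient to restore the usual rate.

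*Keywords:* Algebraic addition theorem; Link function; Mantel–Haenszel estimating function; Minimax rate; Sparse data

## 1. Introduction

Finely stratified studies produce many 2×2 tables, each too small for its baseline risk to be estimated. The estimator of Mantel and Haenszel (1959) is nevertheless consistent for a common odds ratio (Breslow, 1981). Similar estimators exist for the risk ratio and risk difference (Greenland and Robins, 1985) and for odds-ratio regression (Hanfelt and Liang, 1998). Chen et al. (2011) combined the Mantel–Haenszel estimating function with kernel smoothing to estimate a log odds-ratio function nonparametrically. All these methods rest on a table-wise function whose mean is zero for every baseline risk. Other scales are also in use, including the arcsine difference (Rücker et al., 2009), the probit and complementary log–log scales, and the family of Aranda-Ordaz (1981). We ask on which scales an effect can be estimated from sparse data, by any method, and how accurately.

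At each point $T_i\in[0,1]^d$, $i=1,\dots,n$, we observe the table shown in Table 1. The counts $X_i$ and $Y_i$ are binomial, with risks $p_i$ and $q_i$ satisfying

$$\ell(q_i)-\ell(p_i)=g(T_i).\tag{1}$$

The link $\ell$ is known, increasing and analytic. The effect function $g$ is $\beta$-Hölder with $|g|\le B$. The baseline risks $p_i$ are arbitrary in a compact interval $I\subset(0,1)$. The case $d=0$ stands for a common effect.

**Table 1.** The table observed at $T_i$.

| | No disease | Disease | Total |
|---|---|---|---|
| Unexposed | $N-X_i$ | $X_i$ | $N$ |
| Exposed | $N-Y_i$ | $Y_i$ | $N$ |

Our main finding is that the accuracy is governed by the number $k$ of branches of the analytic continuation of $\ell'$. If consistent estimation is possible with bounded tables at all, then for sufficiently large fixed $N$ the minimax rate is $n^{-\beta/(2k\beta+d)}$. This needs a condition on $[-B,B]$, which always holds for small $B$ and is no restriction in our examples. For instance, a common arcsine difference has minimax rate $n^{-1/4}$. The usual rate occurs only for links with an estimating function of Mantel–Haenszel form. For links with $k\ge2$, recovering it requires row totals of order $\log n$.

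The closest earlier work concerns binary panel data with fixed effects. Chamberlain (2010) showed that with two periods and bounded regressors only the logistic link guarantees identification. Bonhomme (2012) gave a general method for finding moment functions free of the fixed effects. Davezies et al. (2020) found such functions for a generalized logistic family with three or more periods, and asked which links permit identification. Their new moment conditions are uninformative for a binary regressor. Dhaene and Weidner (2023) use model (1) with constant $g$ as their running example, and report numerical evidence that the probit link has no exact moment function. Bounds under partial identification are studied by Chernozhukov et al. (2013) and Botosaru et al. (2026). We have not found minimax rates for model (1) as a function of the link, or a converse to the Mantel–Haenszel construction, in the published literature.

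Section 2 defines the estimator and states the theorems. Section 3 applies them to common links, and Section 4 discusses their limits. The assumptions, lemmas and proofs are in the Appendix.

## 2. New estimation approach and its optimality

Write $F=\ell^{-1}$, $v=1/\ell'$ and $\varphi_\theta(p)=F\{\ell(p)+\theta\}$. Then $q_i=\varphi_{g(T_i)}(p_i)$ and $\partial\varphi_\theta/\partial\theta=v(\varphi_\theta)$. For a fixed interior point $t_0$, define

$$\mathcal M_n(N):=\inf_{\hat g}\sup E|\hat g-g(t_0)|,\qquad r_n(\kappa):=n^{-\beta/(2\kappa\beta+d)}.$$

The infimum is over all estimators. The supremum is over the effect functions and baseline risks allowed in the Appendix. The usual nonparametric rate is $r_n(1)$.

### 2.1. Table-wise comparison based approach

For a polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients. If $Q(p,q)$ has degree at most $N$ in each variable, define $\hat Q_i$ by replacing each monomial $p^rq^s$ with

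$$\binom{X_i}{r}\binom{Y_i}{s}\Big/\left\{\binom Nr\binom Ns\right\}.$$

Then $\hat Q_i$ is unbiased for $Q(p_i,q_i)$, and $|\hat Q_i|\le\|Q\|$.

For a general link, an unbiased estimating equation can have several nearby roots. We therefore use polynomials that only determine on which side of a trial value the effect lies.

**Condition S($\kappa$).** There are an integer $N_0$, a constant $c>0$ and polynomials $Q_{\theta,\delta}$, for $|\theta|\le B$ and $0<\delta\le B$, of degree at most $N_0$ in each variable and with $\|Q_{\theta,\delta}\|\le1$, such that

$$\operatorname{sign}(\theta'-\theta)\,Q_{\theta,\delta}\{p,\varphi_{\theta'}(p)\}\ge c\delta^\kappa\tag{2}$$

whenever $p\in I$, $|\theta'|\le B$ and $\delta\le|\theta'-\theta|\le3\delta$.

These polynomials are constructed in Lemma 4. Given them, let $h=n^{-1/(2\kappa\beta+d)}$ and $V=t_0+[-h,h]^d$, and write $\|\cdot\|_V$ for the supremum norm on $V$. Let $\mathcal A$ be a maximal $h^\beta$-separated set of polynomials $a(t)$ of degree less than $\beta$ with $\|a\|_V\le B$. For distinct $a,b\in\mathcal A$, put

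$$V_{ab}:=\{t\in V:|a(t)-b(t)|\ge\|a-b\|_V/2\},$$

$$L_{ab}:=\sum_{i=1}^n1(T_i\in V_{ab})\operatorname{sign}\{a(T_i)-b(T_i)\}\,\hat Q_i .$$

The $i$th term uses $Q=Q_{\theta,\delta}$ with $\theta=\{a(T_i)+b(T_i)\}/2$ and $\delta=|a(T_i)-b(T_i)|/4$. Set $L_{aa}=0$. A positive value of $L_{ab}$ favours $a$ over $b$. Following the construction of estimators from tests (Le Cam, 1973; Birgé, 2006), define

$$\hat g(t_0):=\hat a(t_0),\quad\text{where }\hat a\text{ minimizes }\operatorname{rad}(a):=\max\{\|a-b\|_V:L_{ab}\le0\}.\tag{3}$$

### 2.2. Minimax rate for bounded tables

We say that the link has an *addition theorem* if, for some $x_0$ and some nonzero polynomial $G$,

$$G\{F(x_0+x),F(x_0+y),F(x_0+x+y)\}=0\quad\text{for all small }x,y.\tag{4}$$

By a theorem of Weierstrass (Phragmén, 1885; see Villarino, 2012), a nonconstant analytic $F$ satisfies (4) if and only if it is an algebraic function of $\chi(x)$, where $\chi(x)$ is $x$, or $e^{\alpha x}$ for a complex $\alpha\ne0$, or a Weierstrass elliptic function $\wp(x)$. In particular, the property does not depend on $x_0$.

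The *index* $k\in\{1,2,\dots,\infty\}$ of the link is the supremum of the number of distinct branches, at one point of $\mathbb C$, that can be reached from $v$ by analytic continuation. It is the same for $v$ and for $\ell'$. If $v$ is algebraic, $k$ is its degree over the field of rational functions.

A value $\theta_*$ is *regular* if there is a polynomial $P(p,q;\theta)$ in $(p,q)$, with coefficients analytic in $\theta$ near $\theta_*$, such that

$$P\{p,\varphi_\theta(p);\theta\}\equiv0,\qquad \frac{\partial P}{\partial q}\{p,\varphi_{\theta_*}(p);\theta_*\}\not\equiv0 .$$

That is, some unbiased table-wise function is sensitive to the effect at $\theta_*$, for at least one baseline risk. Other values are *exceptional*.

**Theorem 2.1.** *Let Assumptions 1–4 in the Appendix hold.*

*(a) If the link has no addition theorem, then $\inf_n\mathcal M_n(N)>0$ for every $N$.*

*(b) If the link has an addition theorem, then $k<\infty$, and there is $N_0$ such that for every fixed $N\ge N_0$,*

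$$c\,r_n(k)\le\mathcal M_n(N)\le C\,r_n(k+1),$$

*where $c,C>0$ do not depend on $n$.*

*(c) In case (b), suppose also that $k=1$, or that every nonzero $\theta\in[-B,B]$ is regular. The latter holds for all sufficiently small $B$. Then, for every fixed $N\ge N_0$,*

$$\mathcal M_n(N)\asymp n^{-\beta/(2k\beta+d)},$$

*and the estimator (3) with $\kappa=k$ attains this rate.*

Part (a) and the lower bound are proved in Lemma 5. The upper bounds follow from Lemmas 1 and 4. The finiteness of $k$ and the assertion about small $B$ are in Lemmas 2 and 3.

**Remark 1.** The exponent arises at small effects, where $q-p\approx\theta v(p)$. Bounded tables reveal only finitely many moments of $p^r(q-p)^s$. The functions $p^rv(p)^s$ with $s<k$ are linearly independent, so a change in the distribution of the baseline risks can hide a proportional change in $\theta$ from these moments. The remaining moments are of order $\theta^k$. Thus a common effect is detected by $\sum_i(Y_i-X_i)$ once $|\theta|\gg n^{-1/2}$, but its size cannot be estimated with uniformly vanishing relative error when $|\theta|\ll n^{-1/(2k)}$.

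### 2.3. Mantel–Haenszel links

Call $\ell$ a *Mantel–Haenszel link* if, up to an additive constant, it equals

$$R,\qquad \alpha\log R,\qquad\text{or}\qquad\alpha\arctan R.$$

Here $\alpha>0$, $R=R_1/R_0$ is a ratio of coprime real polynomials, and the arctangent is a continuous branch. In the first two cases we take $R_0>0$ on $(0,1)$, and in the third we put $W=R_0+\mathrm iR_1$. The three cases have the following estimating polynomials, evaluated on the right at $q=\varphi_{\theta'}(p)$:

$$\begin{aligned}
R_1(q)R_0(p)-R_1(p)R_0(q)-\theta R_0(p)R_0(q)&=R_0(p)R_0(q)(\theta'-\theta),\\
R_1(q)R_0(p)-e^{\theta/\alpha}R_1(p)R_0(q)&=R_1(p)R_0(q)(e^{\theta'/\alpha}-e^{\theta/\alpha}),\\
\operatorname{Im}\{e^{-\mathrm i\theta/\alpha}W(q)\overline{W(p)}\}&=|W(p)W(q)|\sin\{(\theta'-\theta)/\alpha\}.
\end{aligned}\tag{5}$$

Setting a kernel-weighted sum of the corresponding $\hat Q_i$ to zero gives $\theta$, $e^{\theta/\alpha}$ or $\tan(\theta/\alpha)$ as a ratio of two sums over tables. For the logit link this is the table-wise estimator of Chen et al. (2011).

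**Theorem 2.2.** *Under Assumptions 1–4, $\mathcal M_n(N)=O\{r_n(1)\}$ for some fixed $N$ if and only if $\ell$ is a Mantel–Haenszel link. For every other link and every fixed $N$, there is $c>0$ such that $\mathcal M_n(N)\ge c\,n^{-\beta/(4\beta+d)}$.*

Sufficiency follows from Lemma 2(iii) and Theorem 2.1(c). By Lemma 2(iii), any other link has $k\ge2$ or has no addition theorem, and Lemma 5 gives the lower bound. No regularity condition on $[-B,B]$ is needed.

**Remark 2.** Theorems 2.1 and 2.2 also hold for multinomial tables, as in Chen et al. (2011), with totals between $2N_0$ and a constant $K_0$ and with arbitrary row probabilities in $[\epsilon,1-\epsilon]$. For the lower bounds, a table with row probability $1/2$ can be simulated from Table 1 with $N=K_0$. For the upper bounds, use the observed row totals and put $\hat Q_i=0$ if either is below $N_0$. This multiplies each conditional mean by a factor bounded away from zero, so the proof of Lemma 1 is unchanged.

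### 2.4. Growing tables

**Theorem 2.3.** *Let Assumptions 1–4 hold. The link need not have an addition theorem.*

*(a) For every integer $j$ with $1\le j\le k$ there is $C$ such that $\mathcal M_n(N)\ge C^{-N}r_n(j)$ for all $n$ and $N$.*

*(b) There is $C_*$ such that $\mathcal M_n(N)\asymp(nN)^{-\beta/(2\beta+d)}$ whenever $N\ge C_*\log n$ and $N=n^{o(1)}$.*

This is proved in Lemmas 5 and 6. If $k\ge2$, part (a) with $j=2$ shows that the risk exceeds $r_n(1)$ by a power of $n$ when $N\le c_*\log n$, for a small $c_*>0$. Row totals of order $\log n$ are therefore necessary and sufficient for the usual rate. If $k=\infty$ and $N=o(\log n)$, no polynomial rate is attainable.

## 3. Examples

Table 2 gives the minimax rates for a fixed, sufficiently large $N$. They hold for every $I$ and $B$ allowed by Assumption 2.

**Table 2.** Minimax rates with bounded tables. The Box–Cox link is $(p^\lambda-1)/\lambda$ and the Aranda-Ordaz link is $\log[\{(1-p)^{-\lambda}-1\}/\lambda]$, with $\lambda\neq0$.

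| Link | Index | Effect function | Common effect |
|---|---|---|---|
| Logit, log, identity | 1 | $n^{-\beta/(2\beta+d)}$ | $n^{-1/2}$ |
| $\arcsin\sqrt p$ | 2 | $n^{-\beta/(4\beta+d)}$ | $n^{-1/4}$ |
| Box–Cox or Aranda-Ordaz, $\lambda=j/k$ in lowest terms | $k$ | $n^{-\beta/(2k\beta+d)}$ | $n^{-1/(2k)}$ |
| Box–Cox or Aranda-Ordaz, $\lambda$ irrational | $\infty$ | no consistency | no consistency |
| Probit, complementary log–log | $\infty$ | no consistency | no consistency |

The first row consists of Mantel–Haenszel links. For the arcsine link, $F(x)=\sin^2x$ and $v=2\{p(1-p)\}^{1/2}$, so $k=2$. With $z_1=1-2p$ and $z_2=1-2q$, the curve $q=\varphi_\theta(p)$ satisfies

$$z_1^2+z_2^2-2z_1z_2\cos2\theta-\sin^22\theta=0 .$$

On the curve, the $z_2$-derivative of the left side is $-2\sin\{2\ell(p)\}\sin2\theta$. Hence every $\theta$ with $0<|\theta|<\pi/2$ is regular.

For the Box–Cox link $v=p^{1-\lambda}$, and for the Aranda-Ordaz link $v=(1-p)\{1-(1-p)^\lambda\}/\lambda$. The index is therefore the denominator of $\lambda$, and is infinite for irrational $\lambda$. Let $\lambda=j/k$. Then $F$ is algebraic in $x$ or in $e^x$. Put $u(p)=p^\lambda$ or $(1-p)^{-\lambda}$, respectively. The function $u^k$ is rational, and the curve is $u(q)=\alpha_1u(p)+\alpha_0$, with $(\alpha_1,\alpha_0)=(1,\lambda\theta)$ or $(e^\theta,1-e^\theta)$. Clearing denominators in

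$$\prod_{\zeta^k=1}\big[u(q)^k-\{\zeta\alpha_1u(p)+\alpha_0\}^k\big]$$

gives a polynomial in $(p,q)$. For $\theta\ne0$ we have $\alpha_0\ne0$, and only the factor with $\zeta=1$ vanishes identically on the curve. Thus every nonzero $\theta$ is regular.

For the complementary log–log link, $v=-(1-p)\log(1-p)$ has infinitely many branches. For the probit link, $F$ is entire and $F'$ has no zero, so every local inverse $z(p)$ of $F$ is a continuation of $\ell$. By Picard's theorem some point has infinitely many preimages. The corresponding branches of $v$ are distinct because $v'=-z$. Finally, by Lemma 2(ii), a link of infinite index has no addition theorem.

## 4. Discussion

The odds ratio, risk ratio and risk difference belong to one algebraic class of scales. Among analytic links, exactly this class allows the usual rate with bounded tables and unrestricted baseline risks. Outside it the loss is at least a power of $n$, for every estimator. For $k\ge2$ the loss already occurs at small effects.

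Some questions remain. If $k\ge2$ and $[-B,B]$ contains a nonzero exceptional value, we only locate the rate between $r_n(k)$ and $r_n(k+1)$. We have not determined the smallest $N_0$, or the table size needed when $k=1$ but there is no addition theorem, as for the Cauchy link. The estimator (3) is designed to establish the rate, and we have not studied its finite-sample behaviour.

## Appendix

**Assumptions:**

1. Each $T_i$ has density $f$ on $[0,1]^d$, with $f$ bounded above and away from zero, and $t_0$ is an interior point. For $d=0$ the design space is a single point.

2. The link $\ell$ is real analytic on $(0,1)$, with $\ell'>0$. The compact interval $I\subset(0,1)$ has positive length, $B>0$, and $\ell(I)+[-B,B]$ is contained in the range of $\ell$.

3. The function $g$ satisfies $|g|\le B$. With $\beta>0$ and $\beta_0$ the largest integer below $\beta$, its partial derivatives of order $\beta_0$ are Hölder with exponent $\beta-\beta_0$ and a fixed constant $C_0>0$.

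4. The pairs $(T_i,p_i)$ are independent, and the conditional law of $p_i$ given $T_i$ is an arbitrary law on $I$. Given these pairs, the counts are independent, with $X_i\sim\mathrm{Bin}(N,p_i)$ and $Y_i\sim\mathrm{Bin}\{N,\varphi_{g(T_i)}(p_i)\}$. The $p_i$ are not observed.

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $N$, $g$ or the baseline risks.

**Lemma 1.** *If S($\kappa$) holds and $N\ge N_0$, the estimator (3) has risk at most $Cr_n(\kappa)$.*

**Proof.** We may take $Q_{\theta,\delta}$ measurable in $(\theta,\delta)$, by choosing the first admissible polynomial with rational coefficients that satisfies (2) with $c/2$. We may also assume that $n$ is so large that $V\subset[0,1]^d$.

The Taylor polynomial of $g$ at $t_0$, rescaled if necessary to have norm at most $B$, is within $Ch^\beta$ of $g$ on $V$. Hence some $a_*\in\mathcal A$ has $\|g-a_*\|_V\le\varepsilon:=Ch^\beta$.

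Let $b\in\mathcal A$ have $\rho_b:=\|a_*-b\|_V\ge8\varepsilon$. At $t\in V_{a_*b}$, the values of $\theta$ and $\delta$ used in $L_{a_*b}$ satisfy $|g(t)-a_*(t)|\le\delta$ and $|a_*(t)-\theta|=2\delta$. So $g(t)-\theta$ has the sign of $a_*(t)-b(t)$ and modulus in $[\delta,3\delta]$, and (2) applies with $\delta\ge\rho_b/8$.

By equivalence of norms, $a_*-b$ has Lipschitz constant at most $C\rho_b/h$ on $V$. Hence $V_{a_*b}$ has volume at least $ch^d$, and $EL_{a_*b}\ge cnh^d\rho_b^\kappa$. The summands are independent and bounded by one, and their second moments are at most $Ch^d$. Bernstein's inequality gives

$$\Pr(L_{a_*b}\le0)\le\exp(-cnh^d\rho_b^{2\kappa})=\exp\{-c(\rho_b/h^\beta)^{2\kappa}\}.$$

Since $L_{ab}=-L_{ba}$, we have $\|\hat a-a_*\|_V\le\max\{\operatorname{rad}(\hat a),\operatorname{rad}(a_*)\}=\operatorname{rad}(a_*)$. The number of $b$ with $\rho_b\le jh^\beta$ is at most $(2j+1)^D$, where $D$ is the dimension of the polynomial space. Therefore

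$$E|\hat g(t_0)-g(t_0)|\le9\varepsilon+\sum_b\rho_b\exp\{-c(\rho_b/h^\beta)^{2\kappa}\}\le Ch^\beta=Cr_n(\kappa).\qquad\square$$

**Lemma 2.** *(i) If the link has no addition theorem, then for every $N$ there is $\theta_0\in(-B,B)$ such that the functions $p^r\varphi_{\theta_0}(p)^s$, $0\le r,s\le N$, are linearly independent on $I$.*

*(ii) If the link has an addition theorem, then $v$ is algebraic.*

*(iii) The link has an addition theorem and $k=1$ if and only if it is a Mantel–Haenszel link.*

**Proof.** (i) We use the classical argument for separately algebraic functions (Bochner and Martin, 1948). Suppose that the functions are dependent for every $\theta_0$. Take $x_0$ interior to $\ell(I)$, put $F_0(x)=F(x_0+x)$, and let $U$ be a small interval around zero. For each $y\in U$, the monomials $F_0(x)^rF_0(x+y)^s$ are dependent as functions of $x\in U$. In particular, $F_0(\cdot+y)$ is algebraic over $\mathbb R(F_0)$.

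Choose a minimal set $m_0,\dots,m_J$ of these monomials that is dependent for all $y\in U$. By minimality, there are $x_1,\dots,x_J\in U$ such that $\det\{m_\nu(x_\mu,y)\}_{1\le\mu,\nu\le J}$ is not identically zero in $y$. The determinant of all $J+1$ monomials at the points $x,x_1,\dots,x_J$ vanishes. Expanding it along the row of $x$ gives

$$\sum_\nu c_\nu(y)m_\nu(x,y)=0,\qquad c_0\not\equiv0.$$

Each $c_\nu$ is a polynomial in the $F_0(x_\mu+y)$, and so is algebraic over $\mathbb R\{F_0(y)\}$. Also $F_0(x)$ is transcendental over the field of meromorphic functions of $y$. The relation therefore makes $F_0(x+y)$ algebraic over $\mathbb R\{F_0(x),F_0(y)\}$, which is (4).

(ii) For each of the three functions $\chi$, the derivative $\chi'$ is algebraic over $\mathbb C(\chi)$. So $F$ and $F'=v(F)$ are both algebraic over $\mathbb C(\chi)$, and hence algebraically dependent.

(iii) A Mantel–Haenszel link has rational derivative, and its inverse is algebraic in $x$ or in an exponential. Conversely, assume an addition theorem and $k=1$. Then $\ell'$ is rational by (ii), and $\chi\circ\ell$ is an algebraic function of $p$. There are three cases.

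If $\chi(x)=x$, all conjugates of $\ell$ have derivative $\ell'$ and their mean is rational. So $\ell$ is rational.

If $\chi$ is an exponential, the product of the conjugates of $\chi\circ\ell$ is rational, and its logarithmic derivative is a nonzero multiple of $\ell'$. Hence $\ell'=\gamma\sum_zn_z/(p-z)$, a finite sum with integer $n_z$. Since $\ell'$ is real, $\bar\gamma n_z=\gamma n_{\bar z}$, so $\bar\gamma=\pm\gamma$.

- If $\gamma$ is real, $\prod_z(p-z)^{n_z}$ is a real rational function, and $\ell$ has the logarithmic form.
- If $\gamma$ is imaginary, then $n_{\bar z}=-n_z$. The polynomial $W=\prod_{n_z>0}(p-z)^{n_z}$ has no real zero, and $\ell'=2\mathrm i\gamma(\arg W)'$. This is the arctangent form.

If $\chi=\wp$, the pair $(\wp\circ\ell,\wp'\circ\ell)$ defines a holomorphic map from a compact Riemann surface, finitely covering the $p$-sphere, to an elliptic curve. The differential $\ell'\,dp$ is the pull-back of a holomorphic differential, so it has no pole on this surface. But a nonzero rational differential has a pole on the sphere, and a pole persists on every finite cover. This case is therefore impossible. $\square$

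The next lemma bounds how degenerate an unbiased estimating function can be. Fix $\theta_*\in[-B,B]$ and write $\theta=\theta_*+\sigma$.

**Lemma 3.** *Suppose that the link has an addition theorem. There are an integer $1\le m\le k$, a real polynomial $P(p,q;\sigma)$ in $(p,q)$ with coefficients analytic at $\sigma=0$ and $P(\cdot,\cdot;0)\ne0$, and a function $u$ analytic near $I\times\{0\}$ with $u(\cdot,0)\not\equiv0$, such that*

$$P\{p,\varphi_\theta(p)+y;\sigma\}=\sigma^{m-1}u(p,\sigma)y+\sum_{j\ge2}O\big(|\sigma|^{\max(m-j,0)}\big)y^j\tag{6}$$

*uniformly in $p\in I$, the sum being finite. The value $\theta_*$ is regular if and only if $m=1$. All other values sufficiently close to $\theta_*$ are regular.*

**Proof.** Let $\mathcal O$ be the ring of convergent real power series in $\sigma$. Let $\mathcal I$ be the ideal of elements of $\mathcal O[p,q]$ that vanish on $q=\varphi_\theta(p)$. It is prime, because a product of nonzero analytic functions is nonzero. It is also nonzero. Indeed, take (4) with $G$ real and $x_0$ interior to $\ell(I)$. By analytic continuation, $G\{p,F(x_0+\theta),q\}\in\mathcal I$.

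The ring $\mathcal O[p,q]$ has unique factorization, so $\mathcal I$ contains an irreducible element $P$. It has positive degree in $q$ and is not divisible by $\sigma$. By Gauss's lemma, $P$ is the minimal polynomial of $\varphi_\theta(p)$ over the fraction field of $\mathcal O[p]$, and it generates $\mathcal I$. In particular, the resultant in $q$ of $P$ and $P_q$ is nonzero. Here subscripts on $P$ denote partial derivatives.

Let $A(q,w)=\sum_{j=0}^kA_j(q)w^j$ be the irreducible real polynomial with $A\{q,v(q)\}=0$. Differentiation in $\sigma$ gives $P_\sigma+P_qv(q)=0$ on $q=\varphi_\theta(p)$. Hence

$$P\ \text{ divides }\ \sum_{j=0}^kA_j(q)(-P_\sigma)^jP_q^{k-j}.\tag{7}$$

For all but finitely many $p\in I$, the following hold:

- $P(p,\cdot;0)$ is not the zero polynomial;
- the resultant, evaluated at $p$, is a nonzero element of $\mathcal O$;
- near $q_*=\varphi_{\theta_*}(p)$, the roots of $A(q,\cdot)$ are $k$ holomorphic functions $v_1=v,v_2,\dots,v_k$ with pairwise distinct values.

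Fix such a $p$, and let $m$ be the multiplicity of $q_*$ as a zero of $P(p,\cdot;0)$. For small $\sigma>0$, $P(p,\cdot;\sigma)$ has exactly $m$ complex zeros near $q_*$, and they are simple. They form $m$ smooth paths $q(\sigma)$ that tend to $q_*$ as $\sigma\downarrow0$.

Along each path $q'=-P_\sigma/P_q$, so (7) gives $A(q,q')=0$. By continuity, $q'=v_\nu(q)$ for one fixed $\nu$. The path is therefore the unique solution $q_\nu$ of this differential equation with $q_\nu(0)=q_*$, which is analytic at zero. Distinct paths must have distinct indices $\nu$, so $m\le k$. One of the paths is $q_1=\varphi_\theta(p)$.

By the Weierstrass preparation theorem, near $(q_*,0)$ the function $P(p,\cdot;\cdot)$ is a nonvanishing analytic factor times $\prod_\nu\{q-q_\nu(\sigma)\}$, the product being over these $m$ indices. Substitute $q=q_1(\sigma)+y$. The terms of lowest degree in $(y,\sigma)$ then form a nonzero multiple of

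$$y\prod_{\nu\ne1}\big[y+\{v_1(q_*)-v_\nu(q_*)\}\sigma\big].$$

This form has degree $m$, and its coefficient of $y\sigma^{m-1}$ is nonzero.

Some value of $m$ occurs for infinitely many $p\in I$. The Taylor coefficients in $(y,\sigma)$ are analytic in $p$ near $I$. So those of total degree below $m$ vanish identically, while that of $y\sigma^{m-1}$ does not. This proves (6).

On the curve, $P_q=\sigma^{m-1}u$. Since $P$ generates $\mathcal I$, the two statements about regularity follow. $\square$

**Lemma 4.** *Suppose that the link has an addition theorem. Then S($k+1$) holds. If $k=1$, or if every nonzero $\theta\in[-B,B]$ is regular, then S($k$) holds.*

**Proof.** Call a family of polynomials *bounded* if its degrees and coefficients are uniformly bounded. It suffices to find a bounded family satisfying (2), and then to rescale it.

For $\delta\ge\delta_0$, with any fixed $\delta_0>0$, use $\tilde\ell(q)-\tilde\ell(p)-\theta$, where the polynomial $\tilde\ell$ is within $\delta_0/4$ of $\ell$ on the compact range of the risks. So only small $\delta$ need be treated. If $k=1$, Lemma 2(iii) and (5) then give S(1).

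Let $k\ge2$. By compactness it suffices to treat $\theta=\theta_*+\sigma$, with $\theta_*$ fixed and $\sigma,\delta$ small. Write $q=\varphi_{\theta'}(p)=\varphi_\theta(p)+y$. In (2), $y$ has the sign of $\theta'-\theta$, and $\delta/\Lambda\le|y|\le\Lambda\delta$ for a constant $\Lambda>1$. With $m$ as in Lemma 3, we shall find a bounded family with

$$\operatorname{sign}(y)Q\ge\begin{cases}c\delta^2,&m=1,\\ c\delta^m,&m\ge2,\ \theta_*=0,\\ c\delta^{m+1},&m\ge2,\ \theta_*\ne0.\end{cases}\tag{8}$$

Since $m\le k$, this proves the lemma. The polynomial $P$ alone does not suffice, because $u$ may vanish or change sign in $I$.

*Step 1: factorization and approximation.* If $m=1$, let $H=P$. If $m\ge2$, let $H(p,q)$ be a nonzero polynomial of least degree in $q$ that vanishes on $q=\varphi_{\theta_*}(p)$, taking $H=q-p$ when $\theta_*=0$. In all cases

$$H=\sigma b_0(p,\sigma)+b_1(p,\sigma)y+O(y^2),\qquad b_1(\cdot,0)\not\equiv0,$$

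with $b_0$ and $b_1$ analytic. If $m=1$, then $b_0=0$.

Choose a thin ellipse $\mathcal E$ with foci at the endpoints of $I$, such that $u$, $b_0$, $b_1$ and $\varphi_\theta$ are holomorphic in $p$ on and inside $\mathcal E$ for small $\sigma$, and $u(\cdot,0)b_1(\cdot,0)$ has no zero on $\mathcal E$. For small $\sigma$, the zeros of $u$ and $b_1$ inside $\mathcal E$ are constant in number and stay away from $\mathcal E$. Collect them in real polynomials $\omega_1(p)$ and $\omega_2(p)$ with leading coefficients $\pm1$. For suitable signs,

$$u=\omega_1e_1,\qquad b_1=\omega_2e_2,\qquad c\le e_1,e_2\le C\ \text{ on }I,$$

by the maximum principle applied to $e_j$ and $1/e_j$. Put $\omega=\omega_1\omega_2$.

Let $\psi$ be real on $I$, and holomorphic and bounded by a fixed constant on and inside $\mathcal E$. Hermite's interpolation formula writes $\psi$ as a polynomial of degree below $4\deg\omega$ plus

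$$\omega(p)^4\,\frac1{2\pi\mathrm i}\oint_{\mathcal E}\frac{\psi(z)\,dz}{\omega(z)^4(z-p)}.$$

The integral and its derivative are uniformly bounded on $I$, so it can be approximated to any fixed accuracy by a bounded family of polynomials. Thus for each fixed $\epsilon>0$ there is a bounded family of real polynomials $\tilde\psi$ with

$$|\psi-\tilde\psi|\le\epsilon\omega^4\quad\text{on }I.\tag{9}$$

*Step 2: an approximate separating polynomial.* Put $\gamma=1$ if $m\ge2$ and $\theta_*=0$, and $\gamma=\delta$ otherwise. We claim that for each fixed $\epsilon>0$ there is a bounded family $Q_0$ with

$$\operatorname{sign}(y)Q_0\ge c_1\delta(\omega^2+\gamma)-\epsilon|\sigma|\omega^4,\tag{10}$$

where $c_1>0$ does not depend on $\epsilon$, and the last term is absent if $m=1$.

When $\gamma=1$, take $Q_0=q-p-\sigma\tilde b_0=y+\sigma(b_0-\tilde b_0)$. Then (10) follows from (9) and the boundedness of $\omega$.

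Otherwise put $\psi=\omega_1b_0$, with $\tilde\psi=0$ if $m=1$, and take

$$Q_0=\omega(\omega_1H-\sigma\tilde\psi)+\eta\delta\{q-\tilde\varphi_\theta(p)\}.$$

Here $\tilde\varphi_\theta$ is given by (9) with $\epsilon=1$, and $\eta>0$ is a constant. Then

$$\operatorname{sign}(y)Q_0\ge c\delta\omega^2-C|\omega|\delta^2-C\epsilon|\sigma|\omega^4+\eta\delta^2/\Lambda-C\eta\delta\omega^2 .$$

Use $C|\omega|\delta^2\le c\delta\omega^2/4+C'\delta^3$. Choosing first $\eta$ and then $\delta$ small, and renaming $\epsilon$, gives (10). For $m=1$, the choice $Q=Q_0$ now proves (8).

*Step 3: the case $m\ge2$.* Let $\tau=\delta/|\sigma|$, with $\tau=\infty$ if $\sigma=0$. If $\tau\le1/\Lambda$, then $|y|\le|\sigma|$, and (6) gives

$$Q_1:=\omega^3\omega_2P/\sigma^{m-1}=e_1\omega^4y+O(|\omega|^3\tau\delta).$$

Hence, for some constants $c_2,C_2>0$,

$$\operatorname{sign}(y)Q_1\ge c_2\delta\omega^4-C_2\tau^2\delta\omega^2.\tag{11}$$

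Put $\tau_0=\min(1/\Lambda,c_1/C_2)$. Fix $\epsilon\le c_2$ so small that $\epsilon\omega^2\le c_1\tau_0$ on $I$ for all small $\sigma$.

If $\tau\ge\tau_0$, then $\epsilon|\sigma|\omega^4\le c_1\delta\omega^2$. So $Q=Q_0$ satisfies $\operatorname{sign}(y)Q\ge c_1\delta\gamma$.

If $\tau<\tau_0$, add $\tau$ times (10) to (11). The positive terms of each inequality absorb the negative term of the other, and

$$\operatorname{sign}(y)(Q_1+\tau Q_0)\ge c_1\tau\delta\gamma .$$

The family $Q=|\sigma|^{m-1}(Q_1+\tau Q_0)$ is bounded. Since $|\sigma|\ge\delta$, it satisfies

$$\operatorname{sign}(y)Q\ge c_1|\sigma|^{m-2}\delta^2\gamma\ge c_1\delta^m\gamma.$$

Both cases give (8). $\square$

**Lemma 5.** *(i) If the link has no addition theorem, then $\inf_n\mathcal M_n(N)>0$ for every $N$.*

*(ii) For every integer $1\le j\le k$, $\mathcal M_n(N)\ge C^{-N}r_n(j)$.*

*(iii) If $N=n^{o(1)}$, then $\mathcal M_n(N)\ge c(nN)^{-\beta/(2\beta+d)}$ for large $n$.*

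**Proof.** *A two-point reduction.* Suppose that laws $\mu_\theta$ on $I$ are given, measurably, for $\theta\in[\theta_0,\theta_0+\Delta]\subset[-B,B]$. Let $\Pi_\theta$ be the law of a table with effect $\theta$ and baseline risk drawn from $\mu_\theta$. Suppose that the squared Hellinger distance between $\Pi_\theta$ and $\Pi_{\theta_0}$ is at most $\eta^2\le1$ for all these $\theta$. Then

$$n\Delta^{d/\beta}\eta^2\le1\quad\text{implies}\quad\mathcal M_n(N)\ge c\Delta.\tag{12}$$

To see this, let $K$ be a smooth compactly supported function with $0\le K\le K(0)=1$. Put $g_0=\theta_0$ and $g_1(t)=\theta_0+\Delta K\{(t-t_0)/h\}$, with $h=C\Delta^{1/\beta}$. For large $C$ both satisfy Assumption 3. Under $g_l$, draw $p_i$ from $\mu_{g_l(T_i)}$. The Hellinger affinity of the two samples is at least $\exp(-Cnh^d\eta^2)\ge c$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives (12).

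*Matching moments.* Let $\mu$ be the uniform law on $I$. Let $\mathbf e$ and $\mathbf E_\theta$ be vectors of functions on $I$, of equal length, where $\mathbf E_\theta$ has first coordinate one. Define

$$d\mu_\theta=(1+\mathbf e^\top\xi_\theta)\,d\mu,\qquad \xi_\theta=\Big(\int\mathbf E_\theta\mathbf e^\top d\mu\Big)^{-1}\int(\mathbf E_{\theta_0}-\mathbf E_\theta)\,d\mu.\tag{13}$$

If the inverse exists and $|\mathbf e^\top\xi_\theta|\le1$, then $\mu_\theta$ is a probability law and $\int\mathbf E_\theta\,d\mu_\theta$ does not depend on $\theta$.

(i) Take $\theta_0$ from Lemma 2(i), $\mathbf E_\theta=(p^r\varphi_\theta^s)_{0\le r,s\le N}$ and $\mathbf e=\mathbf E_{\theta_0}$. By continuity, (13) is valid on $[\theta_0,\theta_0+\Delta]$ for some $\Delta>0$ that depends on $N$ but not on $n$. The table probabilities are linear combinations of the matched moments, so $\Pi_\theta=\Pi_{\theta_0}$. Apply (12) with $\eta=0$.

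(ii) Let $\mathbf e=(p^rv^s)$, for $0\le r\le2N$ and $0\le s<j$. We first show that

$$\int(\mathbf e^\top\xi)^2d\mu\ge C^{-N}\quad\text{for every unit vector }\xi.\tag{14}$$

Write $S=\mathbf e^\top\xi=\sum_{s<j}a_s(p)v(p)^s$, with polynomials $a_s$. Continue $v$ along $j$ fixed finite chains of discs to branches $v_1,\dots,v_j$ that take pairwise distinct values on a closed disc $\mathcal D$. Along these chains $|S|\le C^N$.

We use the two-constants theorem (Ransford, 1995) in the following form. If a holomorphic function is bounded by $M$ on a disc, and by $\varepsilon\le M$ on a segment in that disc, then it is bounded by $\varepsilon^aM^{1-a}$ on any compact subset, where $a\in(0,1)$ depends only on the geometry. Applying this along each chain gives a constant $a>0$ with

$$\sup_{\mathcal D}\Big|\sum_{s<j}a_sv_\nu^s\Big|\le C^N\sup_I|S|^a,\qquad\nu=1,\dots,j.$$

The Vandermonde matrix $(v_\nu^s)$ has bounded inverse on $\mathcal D$. So a bound of the same form holds for each $a_s$ on $\mathcal D$, and by Cauchy's inequalities for its coefficients. Since $\xi$ is a unit vector, $\sup_I|S|\ge C^{-N}$. Together with $\sup_I|S'|\le C^N$, this proves (14).

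Now take

$$\lambda=C_3^{-N},\qquad\theta_0=\delta=\lambda r_n(j),\qquad\Delta=\lambda\delta,$$

with $C_3$ large. For $\theta\in[\theta_0,\theta_0+\Delta]$, uniformly on $I$,

$$w_\theta(p):=\{\varphi_\theta(p)-p\}/\delta=v(p)+O(\lambda).$$

Let $\mathbf E_\theta=(p^rw_\theta^s)$, indexed like $\mathbf e$. Each coordinate of $\mathbf E_\theta-\mathbf e$ is $O(\lambda)$. By (14), the construction (13) is valid once $C_3$ is large enough.

The moments of $p^r(q-p)^s$ with $r\le2N$ and $s<j$ then agree under $\theta$ and $\theta_0$. Those with $s\ge j$ are at most $(C\delta)^j$. Each table probability is at least $C^{-N}$, and is a linear combination of these moments with coefficients of total size at most $C^N$. We may thus take $\eta^2=C^N\delta^{2j}$, with $C$ independent of $C_3$. For large $C_3$, we have $\eta\le1$ and

$$n\Delta^{d/\beta}\eta^2\le C^Nn\delta^{2j+d/\beta}\le1.$$

Now (12) gives $\mathcal M_n(N)\ge c\lambda^2r_n(j)$.

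(iii) Let every $\mu_\theta$ be the same point mass. Then $\eta^2\le CN\Delta^2$, and (12) applies with $\theta_0=0$ and $\Delta=c(nN)^{-\beta/(2\beta+d)}$. $\square$

The last lemma uses unbiased estimation of a polynomial approximant, a device familiar from functional estimation (Lepski et al., 1999; Wu and Yang, 2016).

**Lemma 6.** *There is $C_*$ such that $\mathcal M_n(N)\le C(nN)^{-\beta/(2\beta+d)}$ for large $n$, whenever $N\ge C_*\log n$ and $N=n^{o(1)}$.*

**Proof.** Let $J\subset(0,1)$ be a compact interval containing all possible risks. Since $\ell$ is analytic, its Chebyshev partial sums $\ell_D$ of degree $D$ satisfy $\sup_J|\ell_D-\ell|\le Ce^{-cD}$, and they are uniformly bounded on a fixed complex neighbourhood of $J$.

Let $\hat\ell_D(X)$ be the unbiased estimator of $\ell_D(p)$ from $X\sim\mathrm{Bin}(N,p)$, for $D\le N$. Expanding $\ell_D$ about $p$ writes this estimator as a sum of orthogonal U-statistics in the centred Bernoulli variables. By Cauchy's inequalities and $\binom Nj\ge(N/j)^j$,

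$$\operatorname{Var}\hat\ell_D(X)=\sum_{j=1}^D\Big\{\frac{\ell_D^{(j)}(p)}{j!}\Big\}^2\frac{\{p(1-p)\}^j}{\binom Nj}\le\sum_{j=1}^D\Big(\frac{C_4j}N\Big)^j$$

for some $C_4\ge1$. This is $O(1/N)$ when $D=\lfloor N/(2C_4)\rfloor$.

For large $C_*$, the variables $Z_i=\hat\ell_D(Y_i)-\hat\ell_D(X_i)$ therefore have conditional mean $g(T_i)+O\{(nN)^{-1}\}$ and conditional variance $O(1/N)$. Fit a polynomial of degree $\beta_0$ to the $Z_i$ by least squares on the window $t_0+[-h,h]^d$, with $h=(nN)^{-1/(2\beta+d)}$. Truncate its value at $t_0$ to $[-B,B]$.

By Bernstein's inequality, the normalized design matrix has eigenvalues bounded above and away from zero, except with probability $Ce^{-cnh^d}$. This probability is negligible, because $nh^d$ grows as a power of $n$. On the remaining event the conditional bias is $O(h^\beta)$, and the conditional variance is $O\{(Nnh^d)^{-1}\}=O(h^{2\beta})$. $\square$
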